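# Segment-Sliding Reconstruction with Unknown Support: The Optimal Decay Rate of Adjacent-Segment Interference

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sub-Nyquist samples of pulsed radar echoes can be processed one segment at a time, at the price of interference from the neighboring segments. Zhang, Xi, Chen, Zhang and Liu showed that, if the support is correctly identified, the error at a distance of $d$ pulse widths from the segment boundary is governed by $(\delta/(1-\delta))^d$, where $\delta$ bounds the restricted isometry property (RIP) constant $\delta_K$ and $K$ bounds the number of targets in a segment. Classical band-matrix estimates lower the base to $\rho=\delta/(1+\sqrt{1-\delta^2})$, but they also need the support. This paper removes the support assumption without changing the base. If $\delta_{2K}<1/\sqrt2$, a polynomial-time scheme attenuates the interference by a factor $\rho^{d}\exp(O(d^{5/6}))$, uniformly in $K$ and in all dimensions. The scheme needs no minimum target amplitude and no knowledge of the noise level. Conversely, no estimator can guarantee a factor below $\rho^d$, even when it is given the support. Hence $\rho$ is the optimal decay rate, whether or not the support is known. Bounds with explicit constants and a full-range error bound are also derived.**

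## I. Introduction

An analog-to-information converter, such as the random demodulator [2], acquires a sparse radar echo far below the Nyquist rate. Recovering a whole receive interval at once leads to a very large sparse reconstruction problem. Since the transmitted pulse is short, however, the measurement matrix is banded. The segment-sliding reconstruction (SegSR) of Zhang *et al.* [1] uses this structure to replace the large problem by overlapping small ones, each of which inherits the restricted isometry property (RIP). Targets just outside a segment then act as a disturbance, which [1] calls *virtual noise*.

The main result of [1], its Theorem 4, bounds the effect of the virtual noise on the estimated amplitudes. The bound is geometric in the distance to the segment boundary, with base $\alpha=\delta/(1-\delta)$, and it assumes that the support has been recovered exactly. This assumption is restrictive, because the virtual noise is as strong as the signal. Theorems 2 and 3 of [1] justify it for orthogonal matching pursuit (OMP) only if $\delta_{K+1}<1/(\sqrt K+1)$ and every amplitude exceeds a threshold proportional to the unattenuated virtual noise.

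Two lines of work bear on this problem. The first concerns spatial decay. Demko, Moss and Smith [3] found the decay rate of inverses of band matrices, which improves $\alpha$ to $\rho=\delta/(1+\sqrt{1-\delta^2})$ when the support is given. Reference [4] proves exponential decay for streaming least-squares and smooth strongly convex problems. Reference [5] proves decay of the sensitivity of graph-structured programs under a strong second-order condition. These results do not cover the search for an unknown support, where the data-fitting term is not strongly convex.

The second line concerns sparse recovery. Cai and Zhang [6] proved that $\delta_{tK}<\sqrt{1-1/t}$ is the sharp condition for $\ell_1$ recovery when $t\ge4/3$. The sharp condition for $K$-step OMP is $\delta_{K+1}<1/\sqrt{K+1}$ [7]. Streaming algorithms appear in [8], [9], and thresholding level by level is analyzed in [10]. The usual RIP error bounds are proportional to the total noise. Applied to SegSR, they give no more accuracy in the middle of a segment than at its ends.

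Two questions therefore remain. Does the interference decay geometrically when the support is unknown and the amplitudes are arbitrary? If so, is the rate worse than with a known support? To our knowledge, neither has been answered. Our contributions are as follows: (a) We give a weighted thresholding iteration that attains every base $r>\rho$ with explicit constants, under an RIP of order $O_{r,\delta}(K)$; (b) As our main result, we give a polynomial-time scheme that attains the base $\rho$ itself, determined by the RIP constant of order $K$ used in [1], under the condition of [6]; and (c) We show that no estimator has a smaller base, even with a known support.

Section II states the problem, and Section III gives a weighted form of the RIP. Section IV describes the algorithms. Section V presents the error bounds, and Section VI discusses the cost. Section VII concludes. The proofs are in the Appendix.

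*Notations*: Matrices and vectors are real and are written in bold. $\|\cdot\|$ is the Euclidean or spectral norm. An integer subscript on a bold letter selects a block, and a set subscript selects entries or columns. Sub-vectors are padded with zeros where needed. Ties between magnitudes are broken arbitrarily.

## II. Background Materials and Problem Statement

### A. Segment Model

The full-range measurements are $\mathbf A\boldsymbol\sigma+\mathbf e$, where $\boldsymbol\sigma$ holds the target amplitudes and $\mathbf e$ is background noise. Group the rows and the columns of $\mathbf A$ into blocks of one pulse width. We use only the following structural property from [1]: column block $\mathbf A_j$ vanishes outside row blocks $j$ and $j+1$. We call such a matrix *banded*. Block sizes are arbitrary, and blocks with out-of-range indices are empty.

A segment consists of $S$ consecutive column blocks, renumbered $1,\dots,S$, and row blocks $1,\dots,S+1$. Let $\mathbf B$ be its matrix and $\mathbf x=(\mathbf x_1,\dots,\mathbf x_S)$ its coefficient vector. These are $\tilde{\mathbf A}^{(l)}$ and $\tilde{\boldsymbol\sigma}^{(l)}$ in [1]. Let $\mathbf x_0$ and $\mathbf x_{S+1}$ be the adjacent coefficient blocks, and write $\Delta\mathbf x_j=\mathbf x_j-\hat{\mathbf x}_j$. After the contribution of an earlier estimate $\hat{\mathbf x}_0$ is subtracted, the segment data are

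$$\mathbf y=\mathbf B\mathbf x+\mathbf n,\qquad \mathbf n=\big(\mathbf A_0\Delta\mathbf x_0+\mathbf A_{S+1}\mathbf x_{S+1}+\mathbf e\big)\big|_{\text{row blocks }1,\dots,S+1}.\tag{1}$$

The first two terms of $\mathbf n$ are the forward and backward virtual noises. They lie in row blocks $1$ and $S+1$, respectively.

The RIP constant of order $L$ is $\delta_L=\max_{|U|\le L}\|\mathbf B_U^T\mathbf B_U-\mathbf I\|$. Our aim is to estimate a given block $\mathbf x_s$. The distance of row block $i$ from column block $s$ is

$$d_i=\max\{s-i,\ i-s-1\}.\tag{2}$$

In particular, $d_1=s-1$ and $d_{S+1}=S-s$.

### B. Reconstruction with a Known Support

Let $S\ge2$ and $\mathbf e=\mathbf 0$. Suppose that every segment has at most $K$ targets and satisfies $\delta_K\le\delta<1$. For least squares on the true supports, Theorem 4 of [1] states that

$$\|\Delta\mathbf x_s\|\le\beta\|\Delta\mathbf x_0\|+\alpha^{S-s+1}\|\mathbf x_{S+1}\|,\qquad \alpha=\frac{\delta}{1-\delta},\quad \beta=\alpha^s\sum_{a=0}^{S-s}\alpha^{2a}.\tag{3}$$

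The method of [3] gives a stronger benchmark. Define

$$\rho=\frac{\delta}{1+\sqrt{1-\delta^2}}.\tag{4}$$

On the support $\Gamma$, the error is $-\mathbf G^{-1}\mathbf B_\Gamma^T\mathbf n$, where $\mathbf G=\mathbf B_\Gamma^T\mathbf B_\Gamma$ is block tridiagonal. A polynomial of degree $a$ in $\mathbf G$ vanishes beyond the $a$-th block diagonal. By Chebyshev's formula, the best degree-$a$ approximation of $1/\lambda$ on $[1-\delta,1+\delta]$ has error $\delta\rho^a/(1-\delta^2)$. Adjacent blocks are coupled with norm at most $\delta$. Hence

$$\|\Delta\mathbf x_s\|\le\omega_s\|\Delta\mathbf x_0\|+\omega_{S-s+1}\|\mathbf x_{S+1}\|,\qquad \omega_1=\alpha,\quad\omega_d=\frac{\delta^2\rho^{d-2}}{1-\delta^2}\ \ (d\ge2).\tag{5}$$

Since $\alpha=2\rho/(1-\rho)^2$, we always have $\rho<\alpha/2$. Table I lists some values.

TABLE I. DECAY RATES

| $\delta$ | 0.1 | 1/3 | 0.5 | 0.7 |
|---|---|---|---|---|
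| $\alpha$ | 0.111 | 0.500 | 1.000 | 2.333 |
| $\rho$ | 0.050 | 0.172 | 0.268 | 0.408 |

We regard (5) as known. Our problem is to reach its rate without $\Gamma$.

## III. Structure of Measurement Matrix under Exponential Weights

For $0<r\le1$, let $\mathbf W$ be the diagonal matrix that multiplies column block $j$ by $r^{|j-s|}$. We call $s$ its *center*. The weight at the center is one, so $\|\mathbf v_s\|\le\|\mathbf W\mathbf v\|$ for every $\mathbf v$.

Conjugation by exponential weights is the device of Combes and Thomas [11]. It suits sparse recovery because it preserves supports. Put $c(r)=(r+r^{-1})/2$.

**Lemma 1:** Let $|U|\le L$, and let $\mathbf H_U$ be the principal sub-matrix of $\mathbf W(\mathbf B^T\mathbf B-\mathbf I)\mathbf W^{-1}$ indexed by $U$. Then, for every $\mathbf v$,

$$\|\mathbf H_U\|\le\delta_L/r\le2c(r)\delta_L,\qquad |\mathbf v^T\mathbf H_U\mathbf v|\le c(r)\delta_L\|\mathbf v\|^2.\tag{6}$$

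***Proof***: See Appendix A.

Note that $\delta c(\rho)=1$. If $\delta_L\le\delta$, the quadratic form of $\mathbf I+\mathbf H_U$ is therefore positive definite for all $r>\rho$, even though $\|\mathbf H_U\|$ may exceed one.

We measure the noise by

$$\mathcal N_L(\mathbf n)=\max_{|U|\le L}\|(\mathbf W\mathbf B^T\mathbf n)_U\|.$$

This is a seminorm in $\mathbf n$. Row block $i$ meets only column blocks $i-1$ and $i$, whose weights are at most $r^{d_i}$. Consequently,

$$\mathcal N_L(\mathbf n)\le\sqrt{1+\delta_L}\,\min\Big\{\|\mathbf n\|,\ \sum_i r^{d_i}\|\mathbf n_i\|\Big\}.\tag{7}$$

## IV. Nested Reconstruction Scheme

Let $\mathcal S_m(\mathbf v)$ replace each entry $v_a$ by $\operatorname{sign}(v_a)\max\{|v_a|-\theta,0\}$, where $\theta$ is the $m$-th largest magnitude in $\mathbf v$. We set $\theta=0$ if $\mathbf v$ has fewer than $m$ entries. The output is $(m-1)$-sparse. This adaptive threshold was studied in [12], [13], and the benefit of keeping more entries than the true sparsity is known from [14], [15]. Algorithm 1 applies the threshold in weighted coordinates.

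**Algorithm 1. Weighted Soft Thresholding**

**Input:** $\mathbf B$, $\mathbf y$, center $s$, base $r$, integer $m\ge1$, step $\mu\in(0,1]$, iteration count $P$, and an $(m-1)$-sparse vector $\mathbf z^{[0]}$

**Output:** $\mathbf z^{[P]}$

**Steps:** For $p=0,\dots,P-1$, compute
$$\mathbf z^{[p+1]}=\mathbf W^{-1}\mathcal S_m\Big(\mathbf W\big[\mathbf z^{[p]}+\mu\mathbf B^T(\mathbf y-\mathbf B\mathbf z^{[p]})\big]\Big).$$

As $r$ approaches $\rho$, our guarantee for Algorithm 1 needs an RIP of ever higher order. The main scheme avoids this. It assumes only that, for some integer $t\ge2$,

$$\|\mathbf x\|_0\le K,\qquad\delta_K\le\delta,\qquad\delta_{tK}\le\delta',\qquad0<\delta\le\delta'<\sqrt{1-1/t}.\tag{8}$$

The scheme has two further components. The first is the square-root Lasso [16], [17]:

$$\min_{\mathbf z}\ \|\mathbf z\|_1+2\sqrt{K/(1-\delta')}\,\|\mathbf y-\mathbf B\mathbf z\|.\tag{9}$$

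The decoder $\mathcal D$ solves (9) and keeps the $K$ entries of largest magnitude.

The second is the segmentation of [1], applied inside a segment. Given estimates $\mathbf u_{j_1}$ and $\mathbf u_{j_2}$ of two blocks, the *sub-problem* $(j_1,j_2)$ has column blocks $j_1<j<j_2$ and row blocks $j_1<i\le j_2$. Its data are the corresponding rows of $\mathbf y-\mathbf B_{j_1}\mathbf u_{j_1}-\mathbf B_{j_2}\mathbf u_{j_2}$. No retained column loses a nonzero entry, so the RIP constants do not increase. The noise of the sub-problem is the restriction of

$$\mathbf n+\mathbf B_{j_1}(\mathbf x_{j_1}-\mathbf u_{j_1})+\mathbf B_{j_2}(\mathbf x_{j_2}-\mathbf u_{j_2}).\tag{10}$$

After restriction, the last two terms lie in row blocks $j_1+1$ and $j_2$.

Define

$$h_q=\lceil q^{1/4}\rceil,\qquad R_0=0,\qquad R_q=R_{q-1}+h_q+1,\tag{11}$$

and let $Q$ be the least integer with $R_Q\ge S$. Stage $q$ of Algorithm 2 starts from an estimate of the blocks $|j-s|\le R_q$. It refines two blocks, cuts the interval there, and decodes the blocks $|j-s|\le R_{q-1}$ again.

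**Algorithm 2. Nested Reconstruction**

**Input:** $\mathbf B$, $\mathbf y$, $s$, $K$, $\delta$ and $\delta'$

**Output:** A $K$-sparse estimate $\hat{\mathbf x}_s$

**Steps:**

1) Let $\mathbf z$ be the output of $\mathcal D$ on the whole segment, and let $q=Q$.
2) Set
$$h=h_q,\quad\gamma=\frac{1-\delta'}{h},\quad r=\rho^{1-1/h},\quad m=\Big\lceil\frac{\gamma K}{16}\Big\rceil,\quad\mu=\frac\gamma3,\quad P=\Big\lceil\frac{12h}{\gamma^2}\ln\frac1\rho\Big\rceil.$$
3) For each $b=s\pm(R_{q-1}+1)$ in $\{1,\dots,S\}$, do the following.
   - Form the sub-problem $(b-h,b+h)$ using $\mathbf z_{b-h}$ and $\mathbf z_{b+h}$. Let $\mathbf z'$ be the restriction of $\mathbf z$ to its columns.
   - Run Algorithm 1 on it with center $b$, starting from the $m-1$ largest-magnitude entries of $\mathbf z'$. Call the output $\mathbf v$.
   - Solve the sub-problem by least squares on $\Lambda=\operatorname{supp}\mathbf z'\cup\operatorname{supp}\mathbf v$. Let $\mathbf u_b$ be block $b$ of the solution.
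4) Form the sub-problem $(s-R_{q-1}-1,\ s+R_{q-1}+1)$ using the blocks $\mathbf u_b$. Replace $\mathbf z$ by the output of $\mathcal D$ on it.
5) Decrease $q$ by one. If $q\ge1$, return to Step 2). Otherwise, output $\hat{\mathbf x}_s=\mathbf z$.

The design rests on a counting argument. Only a few of the short sub-problems in Step 3) can contain a sizable share of the $K$ targets. In all the others, the RIP of order $K$ is of high order relative to the local sparsity, so Algorithm 1 runs at nearly the rate $\rho$. In the crowded ones, the least-squares step limits the loss to a constant factor. The algorithm does not need to know which case occurs.

## V. Effects of Virtual Noise on Reconstruction Performance

### A. Amplitude Estimation with Explicit Constants

**Theorem 1:** Suppose that $\|\mathbf x\|_0\le k<m$ and $\delta_{2m+k-1}\le\delta$, with $0<\delta<1$. Then Algorithm 1 satisfies

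$$\|\mathbf W(\mathbf x-\mathbf z^{[P]})\|\le\kappa^P\|\mathbf W(\mathbf x-\mathbf z^{[0]})\|+D\,\mathcal N_{m+k}(\mathbf n)\tag{12}$$

in each of the following cases.

(a) If $0<\gamma<1$, $\delta c(r)\le1-\gamma$, $k\le\gamma^2m/6$ and $\mu=\gamma/3$, then (12) holds with $\kappa=1-\gamma^2/12$ and $D=5/\gamma$.

(b) If $\delta\le1/2$, $r=2\delta$, $m=2k$ and $\mu=1$, then (12) holds with $\kappa=1/\sqrt2$ and $D=5$.

***Proof***: See Appendix B.

For any $r\in(\rho,1]$, we may take $k=K$, $\gamma=1-\delta c(r)$ and $m=\lceil6K/\gamma^2\rceil$ in case (a). By (7), the limiting error in block $s$ is then at most $(5\sqrt2/\gamma)\sum_ir^{d_i}\|\mathbf n_i\|$.

Case (b) is intended for short segments. Suppose that the RIP constant of $\mathbf A$ of order $6K$ is at most $\delta\le1/2$. Let $\mathbf x$, $\mathbf x_0$ and $\mathbf x_{S+1}$ be $K$-sparse, let $\hat{\mathbf x}_0$ be $2K$-sparse, and let $\mathbf e=\mathbf 0$. Disjoint sets of at most $3K$ columns are coupled with norm at most $\delta$, so
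$$\mathcal N_{3K}(\mathbf n)\le\delta r^{s-1}\|\Delta\mathbf x_0\|+\delta r^{S-s}\|\mathbf x_{S+1}\|.$$
Therefore

$$\limsup_{P\to\infty}\|\mathbf x_s-\mathbf z^{[P]}_s\|\le\tfrac52\Big[(2\delta)^s\|\Delta\mathbf x_0\|+(2\delta)^{S-s+1}\|\mathbf x_{S+1}\|\Big].\tag{13}$$

This bound has the form of (3), with no assumption that the support is recovered.

### B. Amplitude Estimation at the Optimal Rate

The following is our main result.

**Theorem 2:** There is a constant $C$, depending only on $\delta$, $\delta'$ and $t$, with the following property. Under (8), for every noise vector $\mathbf n$ and every $s\in\{1,\dots,S\}$, Algorithm 2 satisfies

$$\|\Delta\mathbf x_s\|\le\sum_{i=1}^{S+1}\Phi(d_i)\|\mathbf n_i\|,\qquad\Phi(d)=C\rho^d\exp\big(Cd^{5/6}\big).\tag{14}$$

In particular, if every segment satisfies (8), $\hat{\mathbf x}_0$ is $K$-sparse and $\mathbf e=\mathbf 0$, then

$$\|\Delta\mathbf x_s\|\le\sqrt2\,\Phi(s-1)\|\Delta\mathbf x_0\|+\sqrt2\,\Phi(S-s)\|\mathbf x_{S+1}\|.\tag{15}$$

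***Proof***: See Appendix C.

Since $\Phi(d)^{1/d}\to\rho$, the bound (15) has the rate of the known-support benchmark (5). The rate is determined by $\delta_K$ alone, and $\delta'$ affects only the subexponential factor. The bound also decays for $\delta\ge1/2$, where (3) does not.

Exact support recovery has been replaced by the last condition in (8), which reads $\delta_{2K}<1/\sqrt2$ for $t=2$. This threshold cannot be raised uniformly in $K$ for $\ell_1$ minimization, even without interference [6]. In our proof it is needed only for the stability of $\mathcal D$. The remaining steps use just $\delta_{2K}\le\delta'<1$.

We next show that the rate cannot be improved. Let $T_d$ be the Chebyshev polynomial of degree $d$.

**Theorem 3:** Let $0<\delta<1$, $1\le s\le S$ and $d=S-s+1$. There are a banded matrix $\mathbf A$, whose RIP constants of all orders are at most $\delta$, and a vector $\boldsymbol\sigma$ with one target in each of the blocks $s,\dots,S+1$ and no others, with the following property. Every estimator that is given $\mathbf A$, the support, and all noise-free measurements up to row block $S+1$ has error

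$$\|\Delta\mathbf x_s\|\ge\frac{\|\mathbf x_{S+1}\|}{T_d(1/\delta)}=\frac{2\rho^d}{1+\rho^{2d}}\|\mathbf x_{S+1}\|\ge\rho^d\|\mathbf x_{S+1}\|\tag{16}$$

on at least one of the inputs $\pm\boldsymbol\sigma$.

***Proof***: See Appendix D.

The example satisfies (8) for every $K\ge d+1$. Thus, among guarantees that are uniform in $K$, the optimal base is exactly $\rho$. It is the same for arbitrary estimators that know the support and for polynomial-time estimators that do not.

### C. Full-Range Reconstruction and Position Estimation

In sliding operation, each estimate enters the forward virtual noise of a later segment. These errors do not accumulate.

**Corollary 1:** Fix $s_0\ge1$ with $\sqrt2\,\Phi(s_0-1)\le1/2$, and let $S\ge s_0$. Suppose that every segment satisfies (8). Estimate $\boldsymbol\sigma_1,\boldsymbol\sigma_2,\dots$ in turn by Algorithm 2, each as block $s_0$ of its segment, with segments truncated at the ends of the range. Then, for any length of the receive interval,

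$$\max_j\|\boldsymbol\sigma_j-\hat{\boldsymbol\sigma}_j\|\le\eta:=2\sqrt2\,\Phi(S-s_0)\max_j\|\boldsymbol\sigma_j\|+4\Big(\sum_{d\ge0}\Phi(d)\Big)\max_i\|\mathbf e_i\|.\tag{17}$$

Keeping the entries of $\hat{\boldsymbol\sigma}$ of magnitude above $\eta$ gives no false positions and finds every target of magnitude above $2\eta$.

***Proof***: See Appendix E.

The index $s_0$ depends only on $\delta$, $\delta'$ and $t$. Under (8), a segment length $S=(1+o(1))\ln(1/\varepsilon)/\ln(1/\rho)$ therefore reduces the interference to relative level $\varepsilon$ as $\varepsilon\to0$. By Theorem 3, the leading constant is optimal.

## VI. Storage Requirements and Computational Complexity

### A. Storage Requirements

With $M_p$ rows and $N_p$ columns per block, $\mathbf B$ has at most $2SM_pN_p$ nonzero entries. Every sub-problem uses a sub-matrix of $\mathbf B$. As in [1], the working storage is independent of the length of the receive interval.

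### B. Computational Complexity

One iteration of Algorithm 1 on a whole segment costs $O(SM_pN_p)$ operations. For fixed $\delta$ and $\delta'$, Algorithm 2 has $Q=O(S^{4/5})$ stages. It solves $Q+1$ second-order cone programs (9) and at most $2Q$ least-squares problems with at most $2K$ unknowns. Its thresholding iterations cost $O(\sum_qh_q^4M_pN_p)=O(S^{8/5}M_pN_p)$ operations in total.

The programs (9) need not be solved exactly. An objective error $\varepsilon$ in each of them adds $O(\varepsilon)$ to (14), as noted at the end of Appendix C.

## VII. Conclusions and Discussions

We have determined the optimal decay rate of adjacent-segment interference in SegSR under the RIP. The findings are:

1) Geometric decay does not require support recovery or a minimum target amplitude.
2) The base $\rho=\delta/(1+\sqrt{1-\delta^2})$ is attained in polynomial time under the standard condition for $\ell_1$ recovery.
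3) No estimator has a smaller base in the worst case, even with a known support.

The constant in Theorem 2 is large and has not been optimized, so Theorem 1 is the more useful statement for segments of three or four pulse widths. We do not know whether the factor $\exp(Cd^{5/6})$ can be removed in polynomial time. The guarantees concern Algorithms 1 and 2, and not the two-step OMP of [1]. Finally, optimality refers to the class of banded RIP matrices, which is the class covered by (3). A particular waveform and chipping sequence may allow faster decay.

## Appendix

### A. Proof of Lemma 1

The matrix $\mathbf B_U^T\mathbf B_U-\mathbf I$ is block tridiagonal. Write it as $\mathbf M_0+\mathbf M_1+\mathbf M_1^T$, where $\mathbf M_0$ is block diagonal and $\mathbf M_1$ collects the blocks $(j,j')$ with $|j-s|=|j'-s|+1$. For complex $\zeta\neq0$, put
$$\mathbf M(\zeta)=\mathbf M_0+\zeta\mathbf M_1+\zeta^{-1}\mathbf M_1^T.$$
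Then $\mathbf H_U=\mathbf M(r)$.

For $|\zeta|=1$, the matrix $\mathbf M(\zeta)$ is the conjugate of $\mathbf M(1)$ by the unitary matrix $\operatorname{diag}(\zeta^{|j-s|})$. Hence $\|\mathbf M(\zeta)\|\le\delta_L$. The maximum principle for the matrix polynomial $\zeta\mathbf M(\zeta)$ gives $r\|\mathbf M(r)\|\le\delta_L$.

With $c=c(r)\ge1$, the symmetric part of $\mathbf M(r)$ is
$$\mathbf M_0+c(\mathbf M_1+\mathbf M_1^T)=\frac{c+1}2\mathbf M(1)-\frac{c-1}2\mathbf M(-1).$$
Its norm is at most $c\delta_L$. ■

### B. Proof of Theorem 1

We first record a soft-thresholding analogue of the expansion bound in [15].

**Lemma 2:** Let $\mathbf w$ have support $\Gamma$ with $|\Gamma|\le k<m$. Let $V$ index the $m$ largest magnitudes of $\mathbf v$, or all entries if there are fewer than $m$. Then
$$\|\mathcal S_m(\mathbf v)-\mathbf w\|\le\nu\|(\mathbf v-\mathbf w)_{\Gamma\cup V}\|,\qquad\nu=\sqrt{m/(m-k)}.$$

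***Proof***: The claim is trivial if $\mathbf v$ has fewer than $m$ entries. Otherwise, let $\theta$ be the threshold, $\mathbf g=\mathbf v-\mathbf w$ and $F=V\setminus\Gamma$. By the Cauchy–Schwarz inequality, the squared error on $\Gamma$ is at most
$$(\|\mathbf g_\Gamma\|+\theta\sqrt k)^2\le\nu^2\big(\|\mathbf g_\Gamma\|^2+(m-k)\theta^2\big).$$
For $a\in F$, we have $|g_a|\ge\theta$, and the squared error is $(|g_a|-\theta)^2\le g_a^2-\theta^2$. Since $|F|\ge m-k$, the squared error on $F$ is at most $\|\mathbf g_F\|^2-(m-k)\theta^2$. This number is nonnegative, so we may multiply it by $\nu^2\ge1$. The error vanishes outside $\Gamma\cup F$. Adding the two bounds proves the lemma. ■

**Proof of Theorem 1:** Let $\mathbf f^{[p]}=\mathbf W(\mathbf z^{[p]}-\mathbf x)$. The argument $\mathbf v$ of $\mathcal S_m$ in Algorithm 1 satisfies
$$\mathbf v-\mathbf W\mathbf x=(\mathbf I-\mu\mathbf W\mathbf B^T\mathbf B\mathbf W^{-1})\mathbf f^{[p]}+\mu\mathbf W\mathbf B^T\mathbf n.$$
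Apply Lemma 2 with $\mathbf w=\mathbf W\mathbf x$. The set $U=\Gamma\cup V\cup\operatorname{supp}\mathbf z^{[p]}$ has at most $2m+k-1$ elements and contains the support of $\mathbf f^{[p]}$. Therefore

$$\|\mathbf f^{[p+1]}\|\le\nu\|(1-\mu)\mathbf I-\mu\mathbf H_U\|\,\|\mathbf f^{[p]}\|+\nu\mu\,\mathcal N_{m+k}(\mathbf n).\tag{B.1}$$

In case (a), put $a=1-\gamma$. Lemma 1 gives
$$\begin{aligned}\|(1-\mu)\mathbf I-\mu\mathbf H_U\|^2&\le(1-\mu)^2+2\mu(1-\mu)a+4\mu^2a^2\\&=1-2\mu\gamma+\mu^2(1-2a+4a^2)\\&\le1-2\mu\gamma+3\mu^2=1-\gamma^2/3.\end{aligned}$$
Also, $\nu^2\le(1-\gamma^2/6)^{-1}\le6/5$. The factor multiplying $\|\mathbf f^{[p]}\|$ in (B.1) is thus at most $\sqrt{1-\gamma^2/6}\le\kappa$. Moreover, $\nu\mu/(1-\kappa)=4\nu/\gamma\le5/\gamma$.

In case (b), $\nu=\sqrt2$ and $\|\mathbf H_U\|\le\delta/r=1/2$. The factor is at most $\kappa=1/\sqrt2$, and $\nu/(1-\kappa)<5$.

In both cases, iterating (B.1) gives (12). ■

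### C. Proof of Theorem 2

Throughout, $C_0,C_1,\dots$ are constants, at least one, that depend only on $\delta$, $\delta'$ and $t$. Splitting a vector into two $2K$-sparse parts shows that

$$\|\mathbf B\mathbf v\|\le2\|\mathbf v\|\quad\text{if }\|\mathbf v\|_0\le4K.\tag{C.1}$$

We need three lemmas. The first two are known in substance, and we prove them in the form used here. Lemma 3 combines the polytope argument of [6] with null space arguments as in [17], [18].

**Lemma 3:** Under (8), the output $\mathbf z$ of $\mathcal D$ satisfies $\|\mathbf z-\mathbf x\|\le C_0\|\mathbf n\|$.

***Proof***: Put $\tau=(1-\delta')^{-1/2}$ and $\vartheta=\delta'/\sqrt{(t-1)(1-\delta'^2)}$. By (8), $\vartheta<1$. We first show that, for every $\mathbf v$ and every $|U|\le K$,

$$\|\mathbf v_U\|\le\vartheta\|\mathbf v_{U^c}\|_1/\sqrt K+\tau\|\mathbf B\mathbf v\|.\tag{C.2}$$

Let $L=(t-1)K$ and $a=\|\mathbf v_{U^c}\|_1/L$. Let $V$ index the entries outside $U$ of magnitude above $a$, so that $|V|\le L$. Put $\mathbf f=\mathbf v_{U\cup V}$. We may assume that $\mathbf f\ne\mathbf 0$.

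The entries of $\mathbf v-\mathbf f$ are bounded by $a$, and its $\ell_1$ norm is at most $(L-|V|)a$. By [6, Lemma 1.1], such a vector is a convex combination of $(L-|V|)$-sparse vectors $\mathbf w$ that are supported in its support and have entries bounded by $a$. Each of them satisfies $\|\mathbf w\|\le a\sqrt L$.

Write $\|\mathbf B\mathbf f\|^2=(1+\xi)\|\mathbf f\|^2$, where $|\xi|\le\delta'$. The vectors $\mathbf f$ and $\mathbf w$ are orthogonal, and their joint support has at most $tK$ elements. On that support, $(\mathbf B^T\mathbf B-\mathbf I)\mathbf f$ has norm at most $\delta'\|\mathbf f\|$. Bessel's inequality gives $|\langle\mathbf B\mathbf f,\mathbf B\mathbf w\rangle|\le\sqrt{\delta'^2-\xi^2}\,\|\mathbf f\|\|\mathbf w\|$. From $\|\mathbf B\mathbf f\|^2=\langle\mathbf B\mathbf f,\mathbf B\mathbf v\rangle-\langle\mathbf B\mathbf f,\mathbf B(\mathbf v-\mathbf f)\rangle$, we obtain
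$$\|\mathbf f\|\le\frac{\|\mathbf B\mathbf v\|}{\sqrt{1+\xi}}+\frac{\sqrt{\delta'^2-\xi^2}}{1+\xi}\,a\sqrt L.$$
The last fraction is at most $\delta'/\sqrt{1-\delta'^2}$, since this inequality reduces to $(\xi+\delta'^2)^2\ge0$. This proves (C.2).

Now let $\mathbf x+\mathbf v$ minimize (9), and let $\Gamma=\operatorname{supp}\mathbf x$. Comparison with the objective at $\mathbf x$ gives

$$\|\mathbf v_{\Gamma^c}\|_1+2\tau\sqrt K\|\mathbf B\mathbf v\|\le\|\mathbf v_\Gamma\|_1+4\tau\sqrt K\|\mathbf n\|.\tag{C.3}$$

Together with (C.2) for $U=\Gamma$, this yields
$$(1-\vartheta)\|\mathbf v_{\Gamma^c}\|_1/\sqrt K+\tau\|\mathbf B\mathbf v\|\le4\tau\|\mathbf n\|.$$
Apply (C.2) to the set $U$ of the $K$ largest magnitudes of $\mathbf v$. Since $\|\mathbf v_{U^c}\|_1\le\|\mathbf v_{\Gamma^c}\|_1$, we get
$$M:=\max_{|U|\le K}\|\mathbf v_U\|\le4\tau\|\mathbf n\|/(1-\vartheta).$$
Let $\Gamma'$ be the set retained by $\mathcal D$. By its definition, $\|(\mathbf x+\mathbf v)_{\Gamma\setminus\Gamma'}\|\le\|\mathbf v_{\Gamma'\setminus\Gamma}\|\le M$. Hence $\|\mathbf x_{\Gamma\setminus\Gamma'}\|\le2M$ and $\|\mathbf z-\mathbf x\|\le3M$. ■

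**Lemma 4:** For integers $L\ge2$ and $a\ge0$, we have $\delta_{L+a}\le(1+4a/L)\delta_L$.

***Proof***: Let $L\le|U|=L'\le L+a$. Let $\mathbf M=\mathbf B_U^T\mathbf B_U-\mathbf I$, let $\mathbf M^\circ$ be its diagonal part, and let $\mathbf v$ be a unit vector. The average of $\mathbf v_V^T\mathbf M\mathbf v_V$ over the $L$-element subsets $V\subseteq U$ is
$$\frac L{L'}\big[\chi\,\mathbf v^T\mathbf M\mathbf v+(1-\chi)\,\mathbf v^T\mathbf M^\circ\mathbf v\big],\qquad\chi=\frac{L-1}{L'-1}.$$
Its magnitude is at most $\delta_LL/L'$. Since $\|\mathbf M^\circ\|\le\delta_L$, we obtain
$$|\mathbf v^T\mathbf M\mathbf v|\le(2/\chi-1)\delta_L\le\Big(1+\frac{2a}{L-1}\Big)\delta_L\le\Big(1+\frac{4a}L\Big)\delta_L.\qquad■$$

Let $E_q$ be the norm of $\mathbf x-\mathbf z$ on the blocks $|j-s|\le R_q$ at the start of stage $q$, and let $E_0=\|\Delta\mathbf x_s\|$. Let $\epsilon_q$ be the norm of $\mathbf n$ on the row blocks $s-R_q<i\le s+R_q$. These are exactly the row blocks with $d_i<R_q$. By (11), all coefficient blocks and row blocks used in stage $q$ lie in these ranges.

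**Lemma 5:** In Step 3) of stage $q$, we always have

$$\|\mathbf x_b-\mathbf u_b\|\le C_1(E_q+\epsilon_q).\tag{C.4}$$

If the blocks $|j-b|<h$ contain $k\le\gamma^3K/96$ targets, then

$$\|\mathbf x_b-\mathbf u_b\|\le C_1h^2(\rho^hE_q+\epsilon_q).\tag{C.5}$$

***Proof***: Write the sub-problem as $\mathbf y'=\mathbf B'\mathbf x'+\mathbf n'$, and let $\mathbf u$ be the least-squares solution. In this proof, $\mathbf W$ has center $b$, and $\mathbf H_U$ and $\mathcal N_L$ refer to $\mathbf B'$.

By (10) and (C.1), $\mathbf n'$ is the sum of a vector of norm at most $\epsilon_q$ and two vectors of norm at most $2E_q$. The latter two lie in row blocks at distance $h-1$ from $b$. Using (7) on each term, and $r^{h-1}\le\rho^{h-2}$, we get

$$\|\mathbf n'\|\le4E_q+\epsilon_q,\qquad\mathcal N:=\mathcal N_{2K}(\mathbf n')\le8\rho^{h-2}E_q+2\epsilon_q.\tag{C.6}$$

Since $m-1\le\gamma K/16$ and $\gamma\le1-\delta'$, Lemma 4 gives

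$$\delta_{2K+m-1}\le(1+\gamma/8)\delta'\le\frac{1+\delta'}2,\qquad\delta_{K+2m-2}\le(1+\gamma/2)\delta.\tag{C.7}$$

If $K=1$, then $m=1$ and the second bound holds without Lemma 4. As $|\Lambda|\le K+m-1$, the solution $\mathbf u$ is unique.

*The general case.* Because $\Lambda$ contains the support of $\mathbf z'$,
$$\|\mathbf y'-\mathbf B'\mathbf u\|\le\|\mathbf y'-\mathbf B'\mathbf z'\|\le2E_q+\|\mathbf n'\|.$$
Hence $\|\mathbf B'(\mathbf u-\mathbf x')\|\le2E_q+2\|\mathbf n'\|$. The vector $\mathbf u-\mathbf x'$ is $(2K+m-1)$-sparse, so (C.6) and (C.7) give (C.4).

*The case $k\le\gamma^3K/96$.* We check the hypotheses of Theorem 1(a). First, $k\le\gamma^2m/6<m$. Second, $3(m-1)<K$, so
$$2m+k-1\le3(m-1)+1\le K.$$
The required RIP constant is therefore at most $\delta$. Third, the function $a\mapsto\delta c(\rho^a)$ is convex, and it equals $\delta$ at $a=0$ and $1$ at $a=1$. Thus
$$\delta c(r)\le1-(1-\delta)/h\le1-\gamma.$$

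The starting vector is a best $(m-1)$-term approximation of $\mathbf z'$, and $\mathbf x'$ is $(m-1)$-sparse. Its distance from $\mathbf x'$ is therefore at most $2E_q$. All weights are at most one, and $\kappa^P\le\rho^h$. Theorem 1(a) now gives

$$\|\mathbf W(\mathbf x'-\mathbf v)\|\le2\rho^hE_q+5\mathcal N/\gamma.\tag{C.8}$$

It remains to show that least squares preserves this accuracy. Put
$$\mathbf f=(\mathbf W(\mathbf u-\mathbf x'))_\Lambda,\qquad\mathbf g=(\mathbf W\mathbf x')_{\Lambda^c}.$$
Then $\mathbf W(\mathbf u-\mathbf x')=\mathbf f-\mathbf g$. Since $\mathbf v$ vanishes outside $\Lambda$, we have $\|\mathbf g\|\le\|\mathbf W(\mathbf x'-\mathbf v)\|$.

The set $U=\Lambda\cup\operatorname{supp}\mathbf x'$ has at most $K+2m-2$ elements. By (C.7),
$$c(r)\delta_{K+2m-2}\le(1-\gamma)(1+\gamma/2)\le1-\gamma/2.$$
The normal equations, multiplied by the weights, read
$$\big((\mathbf I+\mathbf H_U)(\mathbf f-\mathbf g)\big)_\Lambda=(\mathbf W\mathbf B'^T\mathbf n')_\Lambda.$$
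Taking the inner product with $\mathbf f$ and applying Lemma 1 gives
$$\tfrac\gamma2\|\mathbf f\|^2\le\|\mathbf f\|\big(2\|\mathbf g\|+\mathcal N\big).$$
Hence
$$\|\mathbf x_b-\mathbf u_b\|\le\|\mathbf f\|+\|\mathbf g\|\le(5\|\mathbf g\|+2\mathcal N)/\gamma.$$
Substituting (C.6), (C.8) and $\gamma=(1-\delta')/h$ proves (C.5). ■

**Proof of Theorem 2:** Call stage $q$ *crowded* if one of its sub-problems in Step 3) contains more than $(1-\delta')^3K/(96h_q^3)$ targets. Put $\pi_q=1$ for a crowded stage, and $\pi_q=\rho^{h_q}$ otherwise.

Each $\mathbf x_b-\mathbf u_b$ is $3K$-sparse. By (10) and (C.1), the noise in Step 4) has norm at most $\epsilon_q+2\sum_b\|\mathbf x_b-\mathbf u_b\|$. Every sub-problem satisfies (8), and $\epsilon_Q=\|\mathbf n\|$. Lemmas 3 and 5 therefore give

$$E_Q\le C_0\epsilon_Q,\qquad E_{q-1}\le C_2h_q^2(\pi_qE_q+\epsilon_q),\quad1\le q\le Q.\tag{C.9}$$

Since $h_q$ is nondecreasing and $\pi_Q\le1$, unrolling (C.9) yields

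$$E_0\le(1+C_0)\sum_{q=1}^Q(C_2h_q^2)^q\Big(\prod_{p<q}\pi_p\Big)\epsilon_q.\tag{C.10}$$

We now count the crowded stages. For $p\ge2$, we have $h_p\le h_{p-1}+1$. Hence the column blocks of the sub-problems in Step 3) of stage $p$ satisfy $R_{p-2}<|j-s|<R_p$. Each target thus occurs in these sub-problems for at most two stages $p\ge2$. A crowded stage $p\le q$ involves more than $(1-\delta')^3K/(96h_q^3)$ targets. Among the stages $1,\dots,q$, at most $1+192h_q^3/(1-\delta')^3$ are therefore crowded.

We have $\sum_{p\le q}h_p=R_q-q$ and $h_q^4\le16q$. It follows that
$$\sum_{\substack{p<q\\ p\text{ not crowded}}}h_p\ \ge\ R_q-q-h_q\Big(2+\frac{192h_q^3}{(1-\delta')^3}\Big)\ \ge\ R_q-C_3q.$$
Thus $\prod_{p<q}\pi_p\le\rho^{R_q-C_3q}$.

Moreover, $R_q\ge\frac45q^{5/4}$, so $q\ln(q+1)=O(R_q^{5/6})$. Inequality (C.10) becomes

$$E_0\le\sum_{q=1}^Q\rho^{R_q}\exp\big(C_4R_q^{5/6}\big)\,\epsilon_q.\tag{C.11}$$

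Finally, $\epsilon_q\le\sum_{i:\,d_i<R_q}\|\mathbf n_i\|$, and the $R_q$ are distinct integers. Using $(d+a)^{5/6}\le d^{5/6}+a^{5/6}$, the coefficient of $\|\mathbf n_i\|$ is at most
$$\sum_{R>d_i}\rho^Re^{C_4R^{5/6}}\le\rho^{d_i}e^{C_4d_i^{5/6}}\sum_{a\ge1}\rho^ae^{C_4a^{5/6}}.$$
The last series converges, which proves (14).

The vectors $\Delta\mathbf x_0$ and $\mathbf x_{S+1}$ are $2K$-sparse. The two virtual noises therefore have norms at most $\sqrt2\|\Delta\mathbf x_0\|$ and $\sqrt2\|\mathbf x_{S+1}\|$. This gives (15). ■

If (9) is solved with objective error $\varepsilon$, then $\varepsilon$ is added to the right side of (C.3). This adds $O(\varepsilon)$ to each $\epsilon_q$ in (C.9). The coefficients in (C.11) have a bounded sum, so the final bound grows by $O(\varepsilon)$.

### D. Proof of Theorem 3

We use the Jacobi matrix of the Chebyshev recurrence. Put $g_0=g_d=1$ and $g_a=2$ for $0<a<d$. Let $\mathbf J$ be the symmetric matrix, indexed by $0,\dots,d$, whose only nonzero entries are
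$$J_{a,a+1}=J_{a+1,a}=(g_ag_{a+1})^{-1/2}.$$
It is similar to the transition matrix of the random walk on a path, so $\|\mathbf J\|\le1$. Thus $\mathbf G=\mathbf I-\delta\mathbf J$ has its spectrum in $[1-\delta,1+\delta]$. Its Cholesky factorization is $\mathbf G=\mathbf F^T\mathbf F$, with $\mathbf F$ upper bidiagonal.

Let $w_a=\sqrt{g_a}\,T_a(1/\delta)$. The Chebyshev recurrence gives $(\mathbf G\mathbf w)_a=0$ for $a<d$. Since $\mathbf F^{-T}$ is lower triangular, $\mathbf F\mathbf w=\mathbf F^{-T}\mathbf G\mathbf w$ also vanishes except in its last entry.

Take $\mathbf A=\mathbf F$. Assign column $a$ to column block $s+a$, and row $a$ to row block $s+a+1$. This matrix is banded, and all its RIP constants are at most $\delta$. Its last row belongs to row block $S+2$.

Take $\boldsymbol\sigma=\mathbf w$. The inputs $\pm\boldsymbol\sigma$ have the same support, and both produce zero measurements up to row block $S+1$. Their values in block $s$ are $\pm1$, so every estimator errs by at least $1$ on one of them. For a randomized estimator, the same holds in expectation. On the other hand,
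$$\|\mathbf x_{S+1}\|=T_d(1/\delta)=(\rho^{-d}+\rho^d)/2.$$
This proves (16). ■

The example can be made compressive by taking a blockwise direct sum with a sufficiently wide banded RIP matrix. Each RIP constant of the sum is the larger of the two.

### E. Proof of Corollary 1

Let $M=\max_j\|\boldsymbol\sigma_j-\hat{\boldsymbol\sigma}_j\|$. When $\boldsymbol\sigma_j$ is estimated, the block preceding its segment is $j-s_0$. That block is either empty or already has a $K$-sparse estimate. Each distance $d_i$ occurs for at most two row blocks. By (1) and (14),
$$M\le\sqrt2\,\Phi(s_0-1)M+\sqrt2\,\Phi(S-s_0)\max_j\|\boldsymbol\sigma_j\|+2\Big(\sum_{d\ge0}\Phi(d)\Big)\max_i\|\mathbf e_i\|.$$
The first term is at most $M/2$, which gives (17). Every entry of $\hat{\boldsymbol\sigma}$ is then within $\eta$ of its true value, and the statement on positions follows. ■

## References

[1] S. Zhang, F. Xi, S. Chen, Y. D. Zhang, and Z. Liu, "Segment-sliding reconstruction of pulsed radar echoes with sub-Nyquist sampling," arXiv:1503.00434, 2015.

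[2] J. A. Tropp, J. N. Laska, M. F. Duarte, J. K. Romberg, and R. G. Baraniuk, "Beyond Nyquist: Efficient sampling of sparse bandlimited signals," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[3] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[4] T. Hamam and J. Romberg, "Streaming solutions for time-varying optimization problems," arXiv:2111.02101, 2021.

[5] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM J. Optim.*, vol. 32, 2022.

[6] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 60, 2014; arXiv:1306.1154.

[7] J. Wen, Z. Zhou, J. Wang, X. Tang, and Q. Mo, "A sharp condition for exact support recovery with orthogonal matching pursuit," *IEEE Trans. Signal Process.*, vol. 65, 2017.

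[8] N. M. Freris, O. Öçal, and M. Vetterli, "Recursive compressed sensing," arXiv:1312.4895, 2013.

[9] M. S. Asif and J. Romberg, "Sparse recovery of streaming signals using $\ell_1$-homotopy," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[10] B. Adcock, S. Brugiapaglia, and M. King-Roskamp, "The benefits of acting locally: Reconstruction algorithms for sparse in levels signals with stable and robust recovery guarantees," arXiv:2006.13389, 2020.

[11] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.*, vol. 34, 1973.

[12] A. Maleki, "Coherence analysis of iterative thresholding algorithms," arXiv:0904.1193, 2009.

[13] Y. Wang, J. Zeng, Z. Peng, X. Chang, and Z. Xu, "Linear convergence of adaptively iterative thresholding algorithms for compressed sensing," arXiv:1408.6890, 2014.

[14] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," in *Proc. NIPS*, 2014.

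[15] J. Shen and P. Li, "A tight bound of hard thresholding," arXiv:1605.01656, 2016.

[16] A. Belloni, V. Chernozhukov, and L. Wang, "Square-root lasso: Pivotal recovery of sparse signals via conic programming," *Biometrika*, vol. 98, 2011.

[17] B. Adcock, A. Bao, and S. Brugiapaglia, "Correcting for unknown errors in sparse high-dimensional function approximation," *Numer. Math.*, vol. 142, 2019.

[18] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
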